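# A Short Proof of the Signal-to-Noise Bound for Meta-learned Training Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that learn to weight training data often receive very noisy gradients. The main theorem of Du, Zhao and Li (2026) bounds the gradient signal-to-noise ratio (GSNR) of such a network in terms of the batch size $N$, the total data weight, and a gap in data quality. Its proof passes through a sensitivity estimate, an anti-concentration inequality, and a resampling argument. We give a proof of a few lines that needs none of these. The signal and the noise are controlled by the same sum of squares, which cancels in their ratio. The theorem follows, with $N^3$ in place of $N^4$ and without its auxiliary event. Our constant differs from the formula in the original appendix. We show that this formula is valid for identically distributed samples but false for merely independent ones. We also give short proofs of that paper's other two theorems.

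## 1. Introduction

When training data vary in quality, a selection network $s_\phi$ can assign each sample a weight $w_i=s_\phi(x_i)$. In Meta-learning for Training-data Selection (MTS), the main model takes one gradient step on the weighted loss, and the resulting validation loss is differentiated with respect to $\phi$. This produces a stochastic hypergradient $\Delta\phi$.

Du, Zhao and Li (2026), henceforth DZL, observe that this hypergradient has poor GSNR. Their main result, Theorem 3.6, is

$$
\mathrm{GSNR}\le C_{\mathrm{SNR}}\,
\frac{N^4\,\mathbb E[S^{-2}]}{G_{\mathrm{gap}}^2\,\mathbb E[S^{-4}\mathbf 1_{E_{\mathrm{Lip}}}]},
\tag{1}
$$

with $C_{\mathrm{SNR}}$ independent of $N$ and $G_{\mathrm{gap}}$. Here $S$ is the total weight, $G_{\mathrm{gap}}$ measures the advantage of the best sample, and $E_{\mathrm{Lip}}$ is an event on which resampling that sample changes $\Delta\phi$ sharply.

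Their argument differentiates $\Delta\phi$ in one weight, solves a constrained minimization, estimates a fourth moment, and applies the Paley–Zygmund inequality. A Taylor expansion then turns the derivative into a finite difference, a density argument gives it positive probability, and resampling turns it into a variance bound. The signal is estimated separately. How much of this does (1) require?

We find that it is enough to estimate the signal and the noise together. After conditioning, $\Delta\phi$ is a linear combination of independent vectors. The sum of its squared coefficients controls the signal from above and the noise from below, so its size never has to be estimated.

This paper makes the following contributions:

- We prove (1), in a stronger form, from the Cauchy–Schwarz inequality and the law of total variance. The entire proof is Appendix A.
- We determine when the explicit constant printed by DZL is valid, and show why a different one is needed in general.
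- We shorten the proofs of their theorems on weight dynamics and sensitivity. Our proof of (1) uses neither.

## 2. Related Work

### 2.1 Learning Data Weights

Ren et al. (2018) learn individual weights by a one-step look-ahead, and Shu et al. (2019) predict the weights with a network. Ivanova and Ablin (2023) show that warm-started bilevel reweighting can produce very sparse weights. DZL prove concentration on one sample for a clamped gradient flow. Du, Yang and Li (2026) extend that result to sigmoid weights. Our treatment of the clamped flow keeps the first and last steps of DZL. Between them, we use the familiar orthogonality of a scale-invariant function's gradient to its argument (see Arora et al., 2019).

### 2.2 Gradient Signal-to-Noise Ratio

For an average of i.i.d. gradients, the GSNR is proportional to the batch size (see McCandlish et al., 2018). Normalized weights couple the samples and can change this behavior (Rainforth et al., 2018). The only earlier argument for (1) that we know is that of DZL.

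Our two-stage conditioning comes from Steps 1–3 of the proof of their Theorem 3.4, where it is applied to $\partial\Delta\phi/\partial w_K$. In this work, we apply it to $\Delta\phi$ itself and cancel the resulting quantity against the signal.

## 3. Bounding the GSNR of the Selection Network

### 3.1 Notations and Problem Definition

Fix the parameters of both networks. Training sample $i$ has loss gradient $g_i$, weight $w_i>0$, and weight gradient $h_i=\nabla_\phi w_i\in\mathbb R^{d_h}$. Let $\bar\gamma$ be the average of the validation gradients $\gamma_i$ at the look-ahead point. For a batch of size $N$, write $w=(w_i)_{i\le N}$, $h=(h_i)_{i\le N}$, and

$$
S=S_N:=\sum_{i=1}^N w_i,\qquad p_i:=\frac{w_i}{S},\qquad a_i:=\bar\gamma^\top g_i,\qquad \bar a:=\sum_i p_ia_i .
$$

The look-ahead step has direction $-\sum_i p_ig_i$. By the chain rule, the hypergradient divided by the step size is

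$$
\Delta\phi=-\frac1S\sum_i a_i\Big(h_i-p_i\sum_jh_j\Big)=\frac1S\sum_i(\bar a-a_i)\,h_i .
\tag{2}
$$

For a random vector $X$, let $\operatorname{Var}(X):=\mathbb E\|X-\mathbb EX\|^2$. The quantity of interest is

$$
\mathrm{GSNR}:=\frac{\|\mathbb E\,\Delta\phi\|^2}{\operatorname{Var}(\Delta\phi)} .
$$

As in DZL, constants may depend on the sample distributions, which stay fixed as the batch grows. Formally, a batch consists of the first $N$ terms of a fixed random sequence, and $N_0\ge2$ is the smallest batch size considered. The following hypotheses, imposed at each batch size considered, are a subset of theirs.

**Assumption 3.1** (Weight gradients; from DZL C.1–C.2). The pairs $(w_i,h_i)$ are independent, so the $h_i$ are independent given $w$. Moreover, $\operatorname{Var}(h_i\mid w)\ge\tau_h>0$.

**Assumption 3.2** (Alignments; from DZL C.3–C.4). There are constants $\mu_i$ with $\mathbb E[a_i\mid w,h]=\mu_i$, and an index $K$ with $\mu_K>\mu_i$ for all $i\ne K$. We set
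$$G_{\mathrm{gap}}^2:=\frac1N\sum_{i\ne K}(\mu_K-\mu_i)^2 .$$

**Assumption 3.3** (Ranges; from DZL D.1 and D.3). There are constants $A,H,W$ with $|a_i|\le A$, $\|h_i\|\le H$ and $w_i\le W$. Also, $\mathbb E[S^{-4}]<\infty$.

DZL assume $\|\gamma_i\|\le\Gamma_{\max}$ and $\|g_i\|\le G_{\max}$, so in their setting $A=\Gamma_{\max}G_{\max}$.

To define their event, replace sample $K$ by an independent copy and mark the new quantities with a tilde. Then

$$
L_K:=\frac{\|\widetilde{\Delta\phi}-\Delta\phi\|}{|\widetilde w_K-w_K|},\qquad
E_{\mathrm{Lip}}:=\big\{\widetilde w_K\ne w_K,\ \ S^2L_K\ge C_{\mathrm{Lip}}G_{\mathrm{gap}}\big\},
$$

where $C_{\mathrm{Lip}}=3\sqrt\alpha/(8\sqrt{d_h})$ and $\alpha\in(0,\tau_h)$ is fixed.

### 3.2 What Limits the GSNR

We first bound the GSNR without reference to $S$ or $G_{\mathrm{gap}}$.

**Lemma 3.4** (Linear bound). *Under Assumptions 3.1–3.3, $\mathrm{GSNR}\le NH^2/\tau_h$.*

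The main theorem follows by multiplying this bound by two factors that are each at least one.

**Theorem 3.5** (GSNR upper bound). *Under Assumptions 3.1–3.3,*

$$
\kappa:=\sup_{N\ge N_0}\frac{\mathbb E[S_N^{-4}]}{N^2\,\mathbb E[S_N^{-2}]}\le W^2\,\mathbb E[S_{N_0}^{-4}]<\infty .
$$

*The constant $C_{\mathrm{SNR}}:=4A^2H^2\kappa/\tau_h$ is independent of $N$ and $G_{\mathrm{gap}}$, and*

$$
\mathrm{GSNR}\le C_{\mathrm{SNR}}\,\frac{N^3\,\mathbb E[S^{-2}]}{G_{\mathrm{gap}}^2\,\mathbb E[S^{-4}]} .
\tag{3}
$$

*In particular, (1) holds.*

Both statements are proved in Appendix A. In this model, shrinking all weights or enlarging all alignments by a common factor does amplify the noise. By (2), however, it amplifies the signal equally, which is why Lemma 3.4 can be free of both scales.

### 3.3 What the Constant Must Depend On

Theorem 3.6 of DZL asserts that a constant exists. Their appendix also supplies a formula, which in our notation is

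$$
C_{\mathrm{app}}=\frac{4A^2H^2}{C_{\mathrm{Lip}}^2\,\sigma_w^2},\qquad \sigma_w^2:=\operatorname{Var}(w_K)>0 .
$$

(Their final display omits the square on $\sigma_w$. What follows applies to both versions.)

Whether $C_{\mathrm{app}}$ is valid depends on how the sampling model is read. Their support assumption C.8 writes a single density for all samples. Their Assumption C.1, cited in the theorem itself, asks only for independence. Theorem 3.5 covers both readings, and the next result decides the formula under each.

**Proposition 3.6** (The explicit constant).

1. *If Assumptions 3.1–3.3 hold and the pairs $(w_i,h_i)$ are identically distributed, then $\mathrm{GSNR}=0$. Hence (1) holds with every positive constant, including $C_{\mathrm{app}}$.*
2. *If the density may depend on the sample index, there are models indexed by $\varepsilon\in(0,1/4]$ that satisfy all the assumptions of DZL and in which (1) requires a constant of order at least $\varepsilon^{-2}$. In these models $C_{\mathrm{app}}$ stays bounded, while the constant of Theorem 3.5 is $O(\varepsilon^{-2})$.*

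The proof is in Appendix B. Part 1 reflects the strength of Assumption 3.2 and is not a claim about trained networks. Part 2 shows that a factor such as $\kappa$, which detects small weights, is unavoidable.

The discrepancy originates in the proof of DZL's Lemma D.5. There, $S^{-4}\mathbf 1_{E_{\mathrm{Lip}}}$ is taken outside an expectation over sample $K$ and its copy, although it depends on them.

## 4. Dynamics and Sensitivity of the Data Weights

The other two theorems of DZL also have short proofs. The first treats the $a_i$ as constants and the weights as free variables with a floor $\delta\ge0$:

$$
\frac{dw_i}{dt}=\begin{cases}(a_i-\bar a)/S,& w_i>\delta,\\ \max\{a_i-\bar a,0\}/S,& w_i=\delta .\end{cases}
\tag{4}
$$

A solution is a locally absolutely continuous map $[0,\infty)\to[\delta,\infty)^N$ that satisfies (4) almost everywhere.

**Theorem 4.1** (Concentration on one sample; DZL Theorem 3.2). *Suppose $a_K>a_i$ for all $i\ne K$, and $w_i(0)>\delta$ for all $i$. Put $\Lambda:=\sum_i(a_K-a_i)$. For every solution there is a finite $T$ such that*

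$$
1-p_K(t)=\frac{(N-1)\delta}{\big(S(T)^3+3\delta\Lambda(t-T)\big)^{1/3}}\qquad(t\ge T).
$$

*Thus $p$ is one-hot after finite time if $\delta=0$. If $\delta>0$, then $p_K\ge1-\epsilon$ after time $O(\epsilon^{-3})$.*

The second theorem concerns the random model. We obtain $N^6$ and $N^5$ where DZL have $N^9$ and $N^8$.

**Theorem 4.2** (Sensitivity; DZL Theorem 3.4 and Corollary 3.5). *Let Assumptions 3.1–3.2 hold, with $\mathbb E\|h_i\|^4\le M_h$ and $\mathbb E[(a_i-\mu_i)^4\mid w,h]\le M_u$. For $\alpha\in(0,\tau_h)$, the event $E_{\mathrm{grad}}:=\{\|\partial\Delta\phi/\partial w_K\|\ge\sqrt\alpha\,G_{\mathrm{gap}}/S^2\}$ satisfies*

$$
\mathbb P(E_{\mathrm{grad}})\ge\frac{(\tau_h-\alpha)^2G_{\mathrm{gap}}^4}{2048\,M_h\,(N^6G_{\mathrm{gap}}^4+M_uN^5)} .
$$

*Suppose also, as in DZL's corollary, that $\bar\gamma$ is held fixed, the tuples $(g_i,w_i,h_i)$ are independent with densities positive on an open set $D$, and $\mathbb P(E_{\mathrm{grad}}\cap D^N)>0$. Then $\mathbb P(E_{\mathrm{Lip}})>0$.*

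The proofs are in Appendices C and D.

## 5. Conclusion

The GSNR bound for MTS follows from comparing the signal and the noise with one sum of squares. This removes the sensitivity and resampling analysis from the proof and gives a bound linear in the batch size. It also supplies a constant that remains valid when the samples are not identically distributed.

## Appendix A. Theorem 3.5 on the Upper Bound of GSNR

### A.1 Proof of Lemma 3.4

Let $c_i:=\big(\sum_jp_j\mu_j-\mu_i\big)/S$, which depends only on $w$. By (2) and Assumption 3.2,

$$
Y:=\mathbb E[\Delta\phi\mid w,h]=\sum_ic_ih_i .
$$

Put $Q:=\mathbb E\sum_ic_i^2$. This is finite because $|c_i|\le2A/S$, and positive because the $\mu_i$ are not all equal.

**Step 1: The signal.** By Cauchy–Schwarz,

$$
\|\mathbb E\,\Delta\phi\|^2=\|\mathbb EY\|^2\le\mathbb E\|Y\|^2\le NH^2Q .
\tag{5}
$$

**Step 2: The noise.** Use the law of total variance twice, and then Assumption 3.1:

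$$
\operatorname{Var}(\Delta\phi)\ge\operatorname{Var}(Y)\ge\mathbb E\operatorname{Var}(Y\mid w)
=\mathbb E\sum_ic_i^2\operatorname{Var}(h_i\mid w)\ge\tau_hQ .
\tag{6}
$$

Divide (5) by (6). ∎

### A.2 Proof of Theorem 3.5

Since $S_{N_0}\le S_N\le NW$, we have $\mathbb E[S_N^{-4}]\le\mathbb E[S_{N_0}^{-4}]$ and $N^2\mathbb E[S_N^{-2}]\ge W^{-2}$. This gives the bound on $\kappa$. The right-hand side of (3) equals

$$
\frac{NH^2}{\tau_h}\cdot\frac{4A^2}{G_{\mathrm{gap}}^2}\cdot\frac{\kappa N^2\,\mathbb E[S^{-2}]}{\mathbb E[S^{-4}]} .
$$

The second factor is at least one because $|\mu_i|\le A$. The third is at least one by the definition of $\kappa$. Lemma 3.4 therefore gives (3).

Finally, $N^3\le N^4$ and $\mathbf 1_{E_{\mathrm{Lip}}}\le1$ give (1), whose right-hand side is read as $+\infty$ if its denominator vanishes. ∎

## Appendix B. Proposition 3.6 on the Explicit Constant

### B.1 Identically Distributed Samples

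The vectors $u_i:=(h_i-p_i\sum_jh_j)/S$ are integrable and sum to zero. By symmetry they have equal means, so every mean is zero. Then (2) and Assumption 3.2 give $\mathbb E\,\Delta\phi=-\sum_i\mu_i\,\mathbb Eu_i=0$. The variance is positive by (6). ∎

### B.2 Independent Samples

**Step 1: The model.** All gradients are scalars and $\gamma_i=1$, so $a_i=g_i$. Take the following variables to be independent:

- $g_1$ and $h_1$ have density $2x$ on $(0,1)$;
- $g_i$ and $h_i$ are uniform on $(0,1)$ for $i\ge2$;
- $U_i$ is uniform on $(1,2)$, and $\xi_i$ is uniform on $\{\varepsilon,1\}$.

Set $w_i:=\xi_iU_i$ and $N_0=2$. Assumptions 3.1–3.3 hold with $K=1$, $A=H=1$, $W=2$ and $\tau_h=1/18$. Also,

$$
\sigma_w^2\ge\operatorname{Var}\big(\mathbb E[w_1\mid\xi_1]\big)=\tfrac9{16}(1-\varepsilon)^2>\tfrac14 ,
$$

so $C_{\mathrm{app}}$ is bounded uniformly in $\varepsilon$. Since $S_N\ge N\varepsilon$, we have $\kappa\le\varepsilon^{-2}$.

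DZL's remaining moment conditions follow from boundedness. For their support condition, every tuple $(g_i,w_i,h_i)$ has a density that is positive on the same open set, and this set has probability one. Theorem 4.2 gives $\mathbb P(E_{\mathrm{grad}})>0$.

**Step 2: The GSNR stays away from zero.** Take $N=2$. Then $G_{\mathrm{gap}}^2=1/72$ and

$$
\Delta\phi=-(g_1-g_2)(p_2h_1-p_1h_2)/S,\qquad |\Delta\phi|\le\frac1S\le\frac1{2\varepsilon} .
$$

We have $\mathbb E[g_1-g_2]=\mathbb E[h_1-h_2]=1/6$ and $\mathbb E[p_1/S]=\mathbb E[p_2/S]=\mathbb E[S^{-1}]/2$. Hence $\mathbb E\,\Delta\phi=-\mathbb E[S^{-1}]/72$. Since $S\le4\varepsilon$ with probability $1/4$, we have $\mathbb E[S^{-1}]\ge1/(16\varepsilon)$. It follows that $\mathrm{GSNR}\ge576^{-2}$.

**Step 3: The fraction in (1) tends to zero.** Let $B:=\{\xi_1=\xi_2=\widetilde\xi_1=\varepsilon\}$, which has probability $1/8$. On $B$, the weights scale as $\varepsilon$ and both hypergradients scale as $\varepsilon^{-1}$. The conditional law of $S^2L_K$ therefore does not depend on $\varepsilon$, and neither does $q:=\mathbb P(E_{\mathrm{Lip}}\mid B)$.

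To see that $q>0$, choose values with $\Delta\phi\ne0$ and $\widetilde g_1=g_2$, so that $\widetilde{\Delta\phi}=0$. If $\widetilde U_1\ne U_1$ is close enough to $U_1$, then $S^2L_K>C_{\mathrm{Lip}}G_{\mathrm{gap}}$. This strict inequality persists on a neighborhood, which has positive conditional probability.

Consequently,

$$
\frac{\mathbb E[S^{-2}]}{\mathbb E[S^{-4}\mathbf 1_{E_{\mathrm{Lip}}}]}\le\frac{(2\varepsilon)^{-2}}{(q/8)(4\varepsilon)^{-4}}=\frac{512\,\varepsilon^2}{q} .
$$

By Step 2, any constant valid in (1) is at least a fixed positive multiple of $\varepsilon^{-2}$. ∎

## Appendix C. Theorem 4.1 on the Dynamics of the Weights

**Step 1: The floor is absorbing.** Since $\bar a\le a_K$, the weight $w_K$ never decreases. Thus $S\ge w_K>\delta$. By (4),

$$
S\,\frac{d\bar a}{dt}=\sum_i(a_i-\bar a)\frac{dw_i}{dt}\ge0 .
$$

A weight $w_i$ that reaches $\delta$ must have decreased at some earlier time. From that time on $a_i<\bar a$, so it never leaves the floor.

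**Step 2: Every weight except $w_K$ reaches the floor.** Clamping acts only where $w_i-\delta=0$, and $\sum_iw_i(a_i-\bar a)=0$. Therefore

$$
\frac d{dt}\sum_i(w_i-\delta)^2=\frac2S\sum_i(w_i-\delta)(a_i-\bar a)=\frac{2\delta}S\sum_i(\bar a-a_i)\le\frac{2\delta\Lambda}S .
$$

With $s(t):=\int_0^t du/S(u)$, all weights are thus $O(\sqrt{1+s})$. If $s$ were bounded, $S$ would be bounded and the integral would diverge. So $s\to\infty$.

For $i\ne K$, as long as $w_i>\delta$,

$$
w_K-w_i=w_K(0)-w_i(0)+(a_K-a_i)\,s .
$$

This cannot continue forever under the square-root bound. Hence $w_i=\delta$ for all $i\ne K$ after some finite time $T$.

**Step 3: The remaining equation.** For $t\ge T$, we have $1-p_K=(N-1)\delta/S$ and $dS/dt=(a_K-\bar a)/S=\delta\Lambda/S^2$. Integrating gives the formula. ∎

## Appendix D. Theorem 4.2 on the Sensitivity of $\Delta\phi$

**Step 1: Second moment.** Since $\partial\bar a/\partial w_K=(a_K-\bar a)/S$, differentiating (2) gives

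$$
V:=S^2\,\frac{\partial\Delta\phi}{\partial w_K}=\sum_i(a_i+a_K-2\bar a)\,h_i .
$$

Thus $\mathbb E[V\mid w,h]=\sum_i(\mu_i-m)h_i$, where $m:=2\sum_jp_j\mu_j-\mu_K$ depends only on $w$. A sum of squared deviations is smallest at the arithmetic mean, so

$$
\sum_i(\mu_i-m)^2\ge\frac1N\sum_{i<j}(\mu_i-\mu_j)^2\ge G_{\mathrm{gap}}^2 .
$$

The chain of inequalities (6), applied to $V$, yields $\mathbb E\|V\|^2\ge\tau_hG_{\mathrm{gap}}^2$.

**Step 2: Fourth moment.** Put $b:=\max_j|a_j-\mu_K|$, so that $\|V\|\le4b\sum_i\|h_i\|$. We have

$$
\mathbb E[b^4\mid w,h]\le8\sum_j\big((\mu_j-\mu_K)^4+M_u\big)\le8\big(N^2G_{\mathrm{gap}}^4+NM_u\big)
$$

and $\mathbb E(\sum_i\|h_i\|)^4\le N^4M_h$. Hence $\mathbb E\|V\|^4\le2048\,M_h(N^6G_{\mathrm{gap}}^4+M_uN^5)$.

The Paley–Zygmund inequality states that $\mathbb P(Z\ge\lambda)\ge(\mathbb EZ-\lambda)^2/\mathbb E[Z^2]$ for square-integrable $Z\ge0$ and $0\le\lambda<\mathbb EZ$. Taking $Z=\|V\|^2$ and $\lambda=\alpha G_{\mathrm{gap}}^2$ proves the first claim.

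**Step 3: Resampling.** Choose a configuration in $E_{\mathrm{grad}}\cap D^N$. A small enough nonzero change in $w_K$ alone stays in $D$ and gives

$$
S^2L_K>\tfrac12\sqrt\alpha\,G_{\mathrm{gap}}>C_{\mathrm{Lip}}G_{\mathrm{gap}} .
$$

By continuity, this holds on a nonempty open subset of $D^{N+1}$, the space of original and resampled tuples. That subset has positive probability. ∎
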